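\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\RQ}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\title{The Minimax Regret of a Linear Bandit\\ Is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
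\maketitle

\begin{abstract}
We ask how the minimax regret of a stochastic linear bandit depends on its action set, and show that this dependence contains all of randomized query complexity. For every non-constant partial Boolean function $f$ on $n$ bits we construct a convex body in dimension $d=\tilde\Theta(n^9)$ whose minimax regret is $\tilde\Theta(d^{2/3}\sqrt{\RQ(f)\,T})$ at every horizon $T\ge d^2$, where $\RQ(f)$ is the randomized query complexity of $f$. The unknown parameter is arbitrary, subject only to bounded mean rewards. We then prove that approximating the minimax regret of a given body within a factor $d^{1/100}$ is $\PSPACE$-complete, even when linear optimization over the body takes polynomial time. Unless the polynomial hierarchy equals $\PSPACE$, no polynomial-time learner comes within this factor of the minimax regret on all such bodies, even with an NP oracle.
\end{abstract}

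\section{INTRODUCTION}
A physician who adjusts a combination therapy from visit to visit cannot prescribe every mixture of drugs. The permitted mixtures are known in advance, while the patient's response has to be learned. Before treatment begins, one would like to know how much this learning must cost on the particular set of permitted mixtures, and to have a practical rule that costs little more. When the response is linear in the dosages, these are questions about the minimax regret of a linear bandit on a given action set.

Parulekar, Basu, Gopalan, Shanmugam and Shakkottai \cite{source} studied such problems with rewards measured orthogonally to an unknown protected subspace. They found that the action set is decisive. Optimism has regret $\tilde O(\sqrt T)$ on the Euclidean ball, it can have linear regret with two actions, and certain finite action sets force regret $\Omega(T^{3/4})$. This calls for a theory that gives, for each action set, the optimal regret and an algorithm that attains it.

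Such a theory is missing even when nothing is protected. The regret is then of order $\sqrt T$, with a coefficient that ranges from about $\sqrt d$ to about $d$. Determining it from the action set is an open problem raised by Lattimore and Szepesv\'ari \cite[Chapter 24]{LS} and taken up by Banerjee and Gopalan \cite{BG}. One might hope for an answer in terms of widths, volumes or optimal designs. We show that, for general convex bodies, any tractable answer would collapse complexity classes that are believed to be distinct.

\subsection{Contributions}
\begin{itemize}
\item[1.] \textbf{Universality:} For every non-constant partial Boolean function $f$ there is a convex body with minimax regret $\tilde\Theta(d^{2/3}\sqrt{\RQ(f)T})$ (Theorem \ref{thm:univ}). This is unconditional, and the hidden factors are polylogarithmic in $d$ and independent of $T$. A characterization of minimax regret up to logarithms would therefore characterize the query complexity of every Boolean function.

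\item[2.] \textbf{Hardness of the Minimax Regret:} Approximating the minimax regret within a factor $d^{1/100}$ is $\PSPACE$-complete, for bodies that admit polynomial-time linear optimization (Theorem \ref{thm:main}). On the way we prove that the query complexity of a partial function is $\PSPACE$-hard to approximate within a polynomial factor (Theorem \ref{thm:maze}).

\item[3.] \textbf{No Efficient Learner Is Optimal on Every Body:} A polynomial-time learner with oracle $\mathcal O$ that is within $d^{1/100}$ of minimax on these bodies gives $\PSPACE\subseteq\mathsf{BPP}^{\mathcal O}$ (Theorem \ref{thm:main}).
\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\mathcal B_2^d$ for its unit ball. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. A partial Boolean function $f$ maps a subset of $\{0,1\}^n$ to $\{0,1\}$. Its query complexity $\RQ(f)$ is the least $q$ such that a randomized algorithm reading at most $q$ bits of $z$ outputs $f(z)$ with probability at least $2/3$, for every $z$ in the domain.

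\section{RELATED WORK}
The worst case over action sets is $\tilde\Theta(d\sqrt T)$ \cite{DHK,APS}, and Gopalan \cite{Gop} attains $O(d\sqrt T)$ with one linear optimization per round. Results tailored to the action set exist for particular families, such as $\ell_p$ balls \cite{BG} and ellipsoids \cite{ZHC}. Gaussian widths give upper bounds on regret \cite{WKJ}, and they determine the minimax risk when the whole reward vector is observed \cite{YY}.

The closest work is that of Maiti, Xu and Jamieson \cite{MXJ}. They show that a Gaussian width determines the cost of finding a good arm non-adaptively. They also show that adaptivity saves a polynomial factor on a union of balls in orthogonal subspaces, because estimating the norm of a vector is cheaper than finding its direction. Our bodies are small perturbations of the convex hull of their set, and our algorithm relies on the same observation. We need a different norm estimator, since we pay regret for each sample.

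General theories either classify the dependence on $T$, as in finite linear partial monitoring \cite{KLK}, or leave a gap equal to an estimation cost, as with the decision-estimation coefficient \cite{FKQR,CFH}. For linear bandits that cost is of order $d$.

Negative results are known for richer models. For arbitrary reward classes, bandit learnability can be independent of set theory \cite{HY}, and learning can be NP-hard \cite{BPDS}. Planning in restless bandits is $\PSPACE$-hard \cite{PT}. Loff and Milovanov \cite{LM} prove that computing exactly the deterministic query complexity of a circuit is $\PSPACE$-hard. We need a polynomial gap, against randomized algorithms.

Several tools come from complexity theory. We use the cheat sheets of Aaronson, Ben-David and Kothari \cite{ABK}. We hide values in inner products, as in two-source extractors \cite{CG} and lifting theorems \cite{CFKMP}. Our hard functions combine $\mathsf{IP}=\PSPACE$ \cite{Sha} with the Fiat--Shamir idea \cite{FS}, Merkle--Damg\aa rd hashing \cite{Dam}, and random vertex names as in \cite{CCD}.

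\section{MODEL}
A learner knows a compact set $\A\subset\R^d$ and a horizon $T$. In round $t$ it plays $A_t\in\A$ and observes $X_t=\ip{A_t,\theta}+\xi_t$, where $\theta$ is unknown.

\textbf{Regret:} The gap of an action is $\Delta_a=\max_{a'\in\A}\ip{a'-a,\theta}$, and the minimax regret is
\[
\Reg_T^*(\A)=\inf_{\text{policies}}\ \sup_{\theta}\ \E\sum_{t\in[T]}\Delta_{A_t}.
\]
\textbf{Assumptions:} The first is the usual statistical normalization.
\begin{assumption}
The $\xi_t$ are independent $\mathcal N(0,1)$ variables. The parameter ranges over all \emph{admissible} $\theta$, meaning that $|\ip{a,\theta}|\le1$ for every $a\in\A$.
\end{assumption}
The second is used only in computational statements. It ensures that acting optimally is easy once $\theta$ is known.
\begin{assumption}
The set $\A$ is a \emph{presented body}. That is, it is convex, $d^{-1/2}\mathcal B_2^d\subseteq\A\subseteq\mathcal B_2^d$, and it is given by a program that, on a rational $\theta$ and a unary $p$, returns $a\in\A$ with $\Delta_a\le2^{-p}$. The running time is a fixed polynomial in the lengths of the program and its input. Both $d$ and $T$ are given in unary.
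\end{assumption}

\subsection{Differences from Related Models}
\textbf{Protected Linear Bandits and Partial Monitoring:} Our model is the case of \cite{source} with no protected vectors, and it is a linear partial monitoring game \cite{KLK}. The hardness results therefore apply to both frameworks.

\textbf{Structured Bandits:} There the class of possible reward functions is part of the problem, so a reduction can place a promise in it. Here every admissible linear function is possible, and a reduction controls only the shape of $\A$.

\section{SEARCH AND ELIMINATE}\label{sec:body}
We first turn a search problem into a convex body, and then give an algorithm for that body.

\textbf{Certificates:} Let $m=2\cdot9^j$ with $j\ge1$, let $\F$ be the field with $2^m$ elements, and let $k\le\sqrt m$. An input $v\in\F^k$ consists of $k$ \emph{registers}. A \emph{certificate} prescribes the values of exactly $r$ registers. A nonempty family $\cC$ of certificates is \emph{unambiguous} if no input satisfies two of them.

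Let $Q(\cC)$ be the least number of register reads with which a randomized algorithm finds the satisfied certificate with probability at least $2/3$, on every input that has one. A distribution $\cD$ on such inputs is \emph{$Q$-hard} if no algorithm with $Q$ reads succeeds on it with probability more than $2/3$.

\textbf{The Body:} We use the following spherical code.
\begin{lemma}\label{lem:code}
There are an absolute rational constant $\gamma\in(0,1)$ and polynomial-time maps $\phi$, from $\F^{10}$ to rational unit vectors of $\R^m$, and $\Dec:\R^m\to\F^{10}$, such that $\Dec(u)=x$ whenever $\|u-\phi(x)\|\le\gamma$.
\end{lemma}
Set $d=2km$ and $\eta=\gamma^2/(16r)$. Split $\R^d$ into $2k$ \emph{cells} of dimension $m$, two for each register, and write $a_c$ for the part of $a$ in cell $c$. The convex hull of the unit balls of the cells is $\A_0=\{a:\sum_c\|a_c\|\le1\}$.

Take a certificate in $\cC$. For each register $j$ that it mentions, choose messages $x_j,x_j'\in\F^{10}$ whose dot product $x_j\cdot x_j'\in\F$ is the prescribed value. Put
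\[
\frac{1+\eta}{2r}\,\phi(x_j)\qquad\text{and}\qquad\frac{1+\eta}{2r}\,\phi(x'_j)
\]
in the two cells of $j$, and zero in all other cells. Call every vector obtained in this way a \emph{bump}. Let $\A_\cC$ be the convex hull of $\A_0$ and all bumps. Then
\begin{equation}\label{eq:sandwich}
d^{-1/2}\mathcal B_2^d\subseteq\A_0\subseteq\A_\cC\subseteq(1+\eta)\A_0\cap\mathcal B_2^d .
\end{equation}
A bump is useful only when $\theta$ spells out its messages.
\begin{lemma}\label{lem:rigid}
Let $\theta\in\R^d$ and $\rho=\max_c\|\theta_c\|$. At most one bump $a$ has $\ip{a,\theta}>\rho$. If such a bump carries the message $x$ in cell $c$, then $\|\theta_c\|\ge\rho/2$ and $\big\|\theta_c/\|\theta_c\|-\phi(x)\big\|\le\gamma/2$.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:code}.

\textbf{The Algorithm:} To \emph{scan} cell $c$ with $N$ repetitions is to play each of its $m$ coordinate vectors $N$ times and record the vector of averages $y=\theta_c+g/\sqrt N$, where $g\sim\mathcal N(0,I_m)$. Set
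\[
\eps=m\log m\,\sqrt{(1+Q(\cC)/r)/T},\qquad \iota_\delta=C_0C_1\log(m\delta/\eps),
\]
with large absolute constants $C_0,C_1$. Algorithm \ref{alg} finds the scale of $\theta$, looks for the useful bump, and then compares it with the balls. It stops when $T$ rounds have been played.

\begin{algorithm}[ht]
\caption{Search and Eliminate}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Scale.} Set $b=1$. While $b>\eps$, scan every cell with $N=\lceil\iota_b\sqrt m/b^2\rceil$; leave the loop if some scan has $\|y\|^2-m/N\ge b^2/8$, and otherwise halve $b$. If $b\le\eps$, play $0$ from now on.
\STATE \textbf{Search.} Skip this stage if $\eta b\le\eps$. To read a register for the first time, scan its cells with $N=\lceil\iota_bm/b^2\rceil$, apply $\Dec$ to the normalized results, and store the dot product. Run an optimal query algorithm for $\cC$ independently $\lceil\iota_b\rceil$ times, and read the registers of every certificate returned. If one is satisfied, form the bump with the decoded messages.
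\STATE \textbf{Eliminate.} The candidates are the $2k$ cells and this bump, if any. For $\delta=b,b/2,\dots$, while $\delta>\eps$, score each surviving candidate and drop those more than $2b\delta$ below the top score.\\
\quad\emph{Bump:} play it $\lceil\iota_\delta/\delta^2\rceil$ times, with average $\bar X$. Its score is $\max(\bar X,0)^2$.\\
\quad\emph{Cell:} scan it with $N=\lceil\iota_\delta\sqrt m/(b\delta)\rceil$, then play $y/\|y\|$ for $\lceil\iota_\delta\|y\|^2/(b\delta)^2\rceil$ rounds, with average $\bar X$. Its score is $2\|y\|\bar X-\|y\|^2+m/N$.
\STATE \textbf{Commit.} Take any survivor. If it is the bump, play it from now on. If it is a cell, scan it with $N=\lceil m/(b\eps)\rceil$ and play $y/\|y\|$ from now on.
\end{algorithmic}
\end{algorithm}

\section{MATCHING REGRET BOUNDS}
Throughout this section $\cC$ is unambiguous.
\begin{theorem}\label{thm:upper}
For every $T$ and every admissible $\theta$, Algorithm \ref{alg} has expected regret at most
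\[
Cm\log m\,\sqrt{(1+Q(\cC)/r)\,T}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Comparing the balls to accuracy $\eps$ costs about $km^{3/2}/\eps\le m^2/\eps$. Reading a register costs about $m^2/b$, and registers are read only when $1/b<\eta/\eps$. See Appendix \ref{app:upper}.
\end{proof}

For a distribution $\cD$ on $\F^k$ and $\rho>0$, define a prior $\Pi(\cD,\rho)$ as follows. Draw $v\sim\cD$. Independently for each $j$, draw $(x_j,x_j')$ uniformly subject to $x_j\cdot x'_j=v_j$. Let $\theta$ equal $\rho\phi(x_j)$ and $\rho\phi(x'_j)$ on the cells of register $j$.
\begin{theorem}\label{thm:lower}
Let $\cD$ be $Q$-hard with $Q\ge1$, let $T\ge4m^2rQ$, and let $\frac12m\sqrt{rQ/T}\le\rho\le m\sqrt{rQ/T}$. Under $\Pi(\cD,\rho)$ the parameter is admissible, and every policy on $\A_\cC$ has expected regret at least $\frac{\gamma^2}{288}\,m\sqrt{QT/r}$.
\end{theorem}
\begin{proof}[Proof sketch]
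Until about $m^2/\rho^2$ rounds are spent on a register, the observations say almost nothing about its value, and each of these rounds has gap $\Omega(\rho)$. A learner that does not find the certificate loses $\Omega(\eta\rho)$ per round. Hence a good policy yields a good query algorithm. See Appendix \ref{app:lower}.
\end{proof}

\begin{theorem}[Universality]\label{thm:univ}
For all large $n$ there is $d=\Theta(n^9\log^3n)$ such that, for every non-constant partial Boolean function $f$ on $n$ bits, some convex body $\A_f\subset\R^d$ satisfies
\[
\frac{d^{2/3}\sqrt{\RQ(f)\,T}}{C\log^2d}\ \le\ \Reg^*_T(\A_f)\ \le\ C\,d^{2/3}\sqrt{\RQ(f)\,T}\,\log^2d\qquad\text{for all }T\ge d^2 .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Cheat sheets give an unambiguous family with $k=\tilde\Theta(n^3)$, $r=\tilde\Theta(n^2)$ and $Q(\cC)=\tilde\Theta(n^2\RQ(f))$. Apply the two theorems above with $m\approx k^2$. See Appendix \ref{app:cheat}.
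\end{proof}

\subsection{Key Difficulties}
A partial function comes with a promise on its input, but we can promise nothing about $\theta$. Lemma \ref{lem:rigid} lets curvature enforce the promise. If $\theta$ does not encode a valid input, no bump beats the balls, and the learner may safely ignore them all.

This creates a second difficulty. To enforce the promise, a bump must depend on the entire input, and the learner must know the bump in order to play it. It seems that the entire input has to be read after all. We avoid this by storing each bit so that finding it takes about $n^2$ reads and verifying it takes $n$. Instructions for verifying every bit sit in one register, whose address is given by values of $f$.

Finally, a learner can spread weak measurements over many registers. We show that these are useless by a pointwise bound on Gaussian likelihoods that holds under arbitrary adaptivity.

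\subsection{Remarks}
\begin{remark}[Comparison with Gaussian width]
For fixed $n$, all the bodies $\A_f$ lie between $\A_0$ and $(1+\eta)\A_0$, with $\eta=O(n^{-2})$. Their Gaussian widths thus agree up to a factor $1+o(1)$. Their minimax regrets range over a factor $\tilde\Theta(d^{1/18})$.
\end{remark}
\begin{remark}[Norm constraint]
Theorem \ref{thm:univ} also holds for parameters with $\|\theta\|\le1$, provided that $T\ge d^3$. Such parameters are admissible by \eqref{eq:sandwich}, and the hard ones have $\|\theta\|^2=2k\rho^2\le1$.
\end{remark}
\begin{example}
The complete binary NAND tree has $\RQ(f)=\Theta(n^\beta)$ with $\beta=\log_2\frac{1+\sqrt{33}}4$ \cite{SW,San}. It gives explicit bodies with minimax regret $\tilde\Theta(d^{2/3+\beta/18}\sqrt T)$, where the exponent is $0.7085\ldots$
\end{example}

\section{HARDNESS OF THE MINIMAX REGRET}\label{sec:hard}
Let $f$ be a partial function on $n$ bits, and put $\ell=\lceil\log_2(20n^3)\rceil$. A \emph{verifier} for $f$ is a circuit $V$ such that $f(z)=b$ if and only if $V(z,b,\omega)=1$ for some \emph{witness} $\omega\in\{0,1\}^n$. A pair of distributions $\mu_0,\mu_1$ on $f^{-1}(0),f^{-1}(1)$ is \emph{$q$-hard} if, for every algorithm that reads $q$ bits, the acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at most $1/(6\ell)$. This implies $\RQ(f)>q$.

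\begin{theorem}\label{thm:maze}
Fix $\alpha\in(0,1/10)$. From a quantified Boolean formula $\Psi$ one can construct, in polynomial time, a verifier for a non-constant partial function $f$ on $n$ bits, and samplers for a pair $\mu_0,\mu_1$ together with witnesses, with the following property. If $\Psi$ is true then $\RQ(f)\le n^\alpha$. If $\Psi$ is false then the pair is $\lfloor n^{1/5-\alpha}\rfloor$-hard.
\end{theorem}
\begin{proof}[Proof sketch]
The input describes a maze of polynomial size, and $f$ is a bit stored at its exit. Walking through the maze means playing an interactive proof for $\Psi$ and then repeating the transcript once for each clause that must be checked. The maze cannot remember the transcript, so it remembers a short random hash. A walker with few queries finds no collisions, and must repeat the same transcript each time. See Appendix \ref{app:maze}.
\end{proof}

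\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] From a quantified Boolean formula $\Psi$ one can construct, in polynomial time, a presented body $\A\subset\R^d$ and a number $U\ge1$ such that, for all $T\ge d^2$,
\[
\Psi\text{ true}\ \Longrightarrow\ \Reg^*_T(\A)\le U\sqrt T,\qquad
\Psi\text{ false}\ \Longrightarrow\ \Reg^*_T(\A)\ge10\,d^{1/100}\,U\sqrt T .
\]
\item[(b)] Suppose that a randomized polynomial-time learner with an oracle $\mathcal O$ has worst-case expected regret at most $d^{1/100}\Reg^*_T(\A)$ on every presented body, for $T=d^2$ and all large $d$. Then $\PSPACE\subseteq\mathsf{BPP}^{\mathcal O}$.
\item[(c)] For presented bodies, $\Reg^*_T(\A)$ can be computed within any constant factor greater than $1$ in polynomial space.
\end{itemize}
Hence computing a number between $\Reg_T^*(\A)$ and $d^{1/100}\Reg^*_T(\A)$, for $d\ge2$, is $\PSPACE$-complete.
\end{theorem}
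The proof is in Appendix \ref{app:main}.

\subsection{A Failure of Formulas and of Efficient Learners}
A formula with a fixed number of maxima, minima and averages, over variables of polynomial length and with a polynomial-time integrand, can be evaluated in the counting hierarchy. By part (a), no such formula approximates the minimax regret within $d^{1/100}$, unless that hierarchy equals $\PSPACE$.

An NP oracle can carry out the non-concave maximization that optimism requires. By part (b), neither optimism nor any other principle that can be implemented with such an oracle is near-minimax on every body, unless the polynomial hierarchy equals $\PSPACE$.

We have not optimized the exponent $1/100$. Our bodies are built for the purpose, and the results leave room for characterizations within restricted families of action sets.

\appendix
\section{Proofs of Lemmas \ref{lem:code} and \ref{lem:rigid}}\label{app:code}
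\begin{proof}[Proof of Lemma \ref{lem:code}]
The polynomial $X^m+X^{m/2}+1$ is irreducible over $\F_2$ when $m/2$ is a power of $3$, so $\F$ has efficient arithmetic. There are constants $K$ and $\beta>0$, and binary codes with $10m$ message bits and length $Km/2$, that can be encoded, and decoded from a fraction $\beta$ of errors, in polynomial time \cite{Jus}.

Fix $2^K$ rational points on the unit circle, with pairwise distances greater than some $2\kappa>0$. Cut the codeword of $x$ into $m/2$ blocks of $K$ bits, replace each block by the corresponding point, and divide by the integer $\sqrt{m/2}$. This defines $\phi(x)$.

To decode $u$, multiply it by $\sqrt{m/2}$, round each pair of coordinates to the nearest of the $2^K$ points, and run the binary decoder. If $\|u-\phi(x)\|\le\gamma$, at most a fraction $\gamma^2/\kappa^2$ of the blocks is rounded incorrectly. Any rational $\gamma\in(0,1)$ with $\gamma\le\kappa\sqrt\beta$ therefore works.
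\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Let $\phi_c$ be the codewords in the $2r$ cells of $a$. If $\ip{a,\theta}>\rho$, then $\rho>0$ and
\[
\sum_c\big(\rho-\ip{\phi_c,\theta_c}\big)<2r\rho\,\frac{\eta}{1+\eta}\le\frac{\gamma^2\rho}8 .
\]
Every term is non-negative, so $\ip{\phi_c,\theta_c}\ge(1-\gamma^2/8)\rho$ for each $c$. This gives $\|\theta_c\|\ge\rho/2$. Since $\|\theta_c\|\le\rho$, it also gives
\[
\big\|\theta_c/\|\theta_c\|-\phi_c\big\|^2=2-2\ip{\phi_c,\theta_c}/\|\theta_c\|\le\gamma^2/4 .
\]
Thus the message in cell $c$ is $\Dec(\theta_c/\|\theta_c\|)$. Two such bumps therefore agree on their common cells, so their certificates can be satisfied together. By unambiguity the certificates are equal, and so are the bumps.
\end{proof}

\section{Proof of the Regret Upper Bound (Theorem \ref{thm:upper})}\label{app:upper}
Let $\rho=\max_c\|\theta_c\|\le1$ and $Q=Q(\cC)$. By \eqref{eq:sandwich}, the optimal reward is at most $(1+\eta)\rho$ and every gap is at most $4\rho$. We use the elementary inequality
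\begin{equation}\label{eq:normalize}
\big\|y/\|y\|-\theta_c/\|\theta_c\|\big\|\le2\|y-\theta_c\|/\|\theta_c\| .
\end{equation}

\textbf{Successful steps.} A \emph{step} is one pass of the loop in Stage 1, all of Stage 2, or one phase of Stage 3. Its \emph{scale} is $b$, $b$ or $\delta$ respectively, and always exceeds $\eps$. For Stage 2 we draw the noise of all $2k$ possible scans in advance. This fixes an input $v$ before the query algorithm tosses any coins.

For a step of scale $\delta$ put $\lambda=C_1\log(m\delta/\eps)=\iota_\delta/C_0$. The step \emph{succeeds} if each of its scans satisfies
\[
|\ip{\theta_c,g}|\le\sqrt\lambda\,\|\theta_c\|,\qquad \big|\|g\|^2-m\big|\le\lambda\sqrt m,
\]
and each average $\bar X$ of $N'$ observations is within $\sqrt{\lambda/N'}$ of its mean. In Stage 2 we also require that some run finds the certificate satisfied by $v$, if there is one. By Gaussian and $\chi^2$ tail bounds, for large $C_1$ a step fails with conditional probability at most $(\eps/(m\delta))^4$.

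We first bound the regret incurred while all steps succeed. Over the scales of one loop, $\sum_\delta\iota_\delta/\delta=O(\log m/\eps)$.

\textbf{Stage 1.} If $\rho\le b$, each statistic $\|y\|^2-m/N$ is within $2b\sqrt{\lambda/N}+\lambda\sqrt m/N\le b^2/16$ of $\|\theta_c\|^2$. So $b$ is halved only when $\rho\le b/2$, and the loop is left early only when $\rho\ge b/4$. In particular $\rho\le b$ throughout.

A pass costs at most $2kmN\cdot4b=O(\iota_bm^2/b)$, because $k\le\sqrt m$. The stage costs $O(m^2\log m/\eps)$. If it ends with $b\le\eps$, the remaining regret is at most $4\eps T$. From now on $b/4\le\rho\le b$.

\textbf{Stage 2.} Suppose that the stage is run and that a bump has reward above $\rho$. Each scan has $\|y-\theta_c\|^2\le2\lambda m/N\le2b^2/C_0$. On the cells of the bump, Lemma \ref{lem:rigid} and \eqref{eq:normalize} place $y/\|y\|$ within $\gamma$ of the right codeword. Hence $v$ satisfies the certificate of this bump and no other, and the bump is found.

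At most $\lceil\iota_b\rceil(Q+r)$ registers are read, each at cost $O(\iota_bm^2/b)$. With $x=\eta b/\eps>1$ we have $\iota_b=O(\log(mx))$, so $\iota_b^2/b=O(\eta\log^2m/\eps)$. The stage costs $O((1+Q/r)m^2\log^2m/\eps)$.

\textbf{Stage 3.} Give a cell the value $\nu=\|\theta_c\|$ and the bump $a$ the value $\nu=\max(\ip{a,\theta},0)$. The largest value $\nu_*$ of a candidate lies in $[b/4,2b]$. It is within $\eps$ of the optimal reward, whether or not Stage 2 was skipped. Say that the run is \emph{on track at scale $\delta$} if a candidate of value $\nu_*$ survives and all survivors have $\nu\ge\nu_*-32\delta$. Initially it is on track at scale $b$.

Suppose the run is on track at a scale $\delta\ge\eps$. We claim that a surviving bump has gap $O(\delta)$, and that for a surviving cell and any nonzero $y$ in it,
\begin{equation}\label{eq:gap}
\Delta_{y/\|y\|}=O\big(\delta+\|y-\theta_c\|^2/b\big).
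\end{equation}
If the candidate has $\nu<b/8$, then $b\le256\delta$ and every gap is $O(\delta)$. Otherwise a bump has gap at most $\eps+32\delta$. For a cell, \eqref{eq:normalize} bounds the additional loss by
\[
\|\theta_c\|-\ip{y/\|y\|,\theta_c}=\tfrac12\|\theta_c\|\,\big\|y/\|y\|-\theta_c/\|\theta_c\|\big\|^2\le16\|y-\theta_c\|^2/b .
\]
This proves the claim.

In a successful phase every score is within $b\delta$ of $\nu^2$. For the bump this is immediate. For a cell, use
\[
\|\theta_c\|^2=2\ip{y,\theta_c}-\|y\|^2+\|y-\theta_c\|^2 .
\]
The last term is within $b\delta/C_0$ of $m/N$, and $2\|y\|\bar X$ is within $2b\delta/\sqrt{C_0}$ of the first. So a best candidate survives, and all survivors satisfy $\nu_*-\nu\le4b\delta/\nu_*\le16\delta$. The run is then on track at scale $\delta/2$.

The scans of a phase cost $O(k\iota_\delta m^{3/2}/\delta)$, whether or not the phase succeeds. In a successful phase $\|y-\theta_c\|^2\le2\sqrt m\,b\delta$, so $\|y\|^2=O(\sqrt m\,b^2)$. Each $y/\|y\|$ is thus played $O(\iota_\delta\sqrt m/\delta^2)$ times, with gap $O(\sqrt m\,\delta)$ by \eqref{eq:gap}. The bump costs $O(\iota_\delta/\delta)$. The stage costs $O(m^2\log m/\eps)$ in total.

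\textbf{Stage 4.} The run is on track at scale $\eps$. The scan costs $O(m^2/\eps)$ and has $\E\|y-\theta_c\|^2\le b\eps$. By the claim, the remaining rounds cost $O(\eps T)$ in expectation.

\textbf{Failures.} If the first failure occurs in Stage 1 or 2 at scale $b$, then $\rho\le b$ and the total regret is at most $4bT$. These cases contribute $O(\sum_bbT(\eps/b)^4)=O(\eps T)$.

Suppose it occurs in phase $\delta$ of Stage 3. The bounds on the cost of scans still hold. All later survivors were survivors at the start of this phase. By the claim, the remaining rounds outside scans therefore cost $O(T(\delta+Y/b))$, where $Y$ is the sum of $\|y-\theta_c\|^2$ over all scans from this phase on.

Conditionally on the start of the phase, each summand has $L^2$ norm at most $2m/N$. So $Y$ has $L^2$ norm $O(k\sqrt m\,b\delta)=O(mb\delta)$. By Cauchy--Schwarz this case contributes $O(m\delta T)\cdot(\eps/(m\delta))^2$, and the sum over $\delta$ is $O(\eps T)$.

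The expected regret is therefore $O((1+Q/r)m^2\log^2m/\eps+\eps T)$, which is the stated bound. \qed

\section{Proof of the Regret Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}
Since $\rho\le1/2$, the parameter is admissible. Write $\theta_c=\rho\phi_c$. The certificate satisfied by $v$, with the true messages, gives a bump $a^*$ of reward $(1+\eta)\rho$, which is optimal. By Lemma \ref{lem:rigid}, all other bumps and all points of $\A_0$ have gap at least $\eta\rho$.

\textbf{Splitting an action into requests.} Write $a\in\A_\cC$ as $a_c=w_cu_c$, with $w_c\ge0$ and unit vectors $u_c$. Then $\sum_cw_c\le1+\eta\le2$, so
\begin{equation}\label{eq:cost}
\Delta_a\ge\rho\sum_cw_c\big(1-\ip{u_c,\phi_c}\big)=\frac\rho2\sum_cw_c\|u_c-\phi_c\|^2 .
\end{equation}
A \emph{request} to cell $c$, with weight $w$ and unit direction $u$, returns $\sqrt{2w}\ip{u,\theta_c}$ plus fresh $\mathcal N(0,1)$ noise. To play $a$, make the requests $(w_c,u_c)$, add their answers with coefficients $\sqrt{w_c/2}$, and add independent Gaussian noise of variance $1-\sum_cw_c/2$. The result has law $\mathcal N(\ip{a,\theta},1)$. We may thus regard a policy as making at most $2kT$ requests.

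Put $w_0=m^2/(2\rho^2)$. A register \emph{opens} just before the first request that would take the total weight on its two cells above $w_0$. A request to cell $c$ is \emph{near} if $\|u-\phi_c\|\le\gamma$.

\begin{lemma}\label{lem:closed}
Let an adaptive procedure make a bounded number of requests to one register, using randomness independent of the register's messages $(x,x')$. Let $\cH$ consist of this randomness and of the requests and answers before the register opens. Let $P$ be the law under uniform messages, and $P_s$ the law under messages uniform subject to $x\cdot x'=s$. For every $s\in\F$:
\begin{itemize}
\item[(i)] the laws of $\cH$ under $P_s$ and $P$ are within $2^{-m}$ in total variation;
\item[(ii)] under $P_s$, the expected total weight of near requests in $\cH$ is at most $2^{-m}w_0$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on the randomness of the procedure. In terms of $\zeta=\sqrt m\,\phi(x)$, a request to the first cell returns $Z=\ip{p,\zeta}+\xi$, where $p=\rho\sqrt{2w/m}\,u$. Let $S=\sum Zp$ and $V=\sum pp^\top$, summed over the requests to this cell in $\cH$. Then $\operatorname{tr}V\le2\rho^2w_0/m=m$, and so $\det(I+V)\le2^m$.

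Relative to pure noise, these answers have likelihood $\Lambda(\zeta)=\exp(\ip{S,\zeta}-\frac12\zeta^\top V\zeta)$. As in the method of mixtures \cite{APS}, its average over $\zeta\sim\mathcal N(0,I_m)$ is
\[
\bar\Lambda=\det(I+V)^{-1/2}\exp\big(\tfrac12S^\top(I+V)^{-1}S\big)=\det(I+V)^{-1/2}\max_{\zeta\in\R^m}\Lambda(\zeta)e^{-\|\zeta\|^2/2}.
\]
Hence $\Lambda(\zeta)\le(2e)^{m/2}\bar\Lambda$ whenever $\|\zeta\|^2=m$. The same holds for the second cell.

Let $P_\circ$ be the law of $\cH$ when the two vectors $\zeta$ are independent standard Gaussians. The likelihood of $\cH$ is the product of the factors of the two cells, since each request is determined by earlier answers. So, given $(x,x')$, the law of $\cH$ has density $g_\cH(x)g'_\cH(x')$ with respect to $P_\circ$, where $0\le g_\cH,g'_\cH\le(2e)^{m/2}$.

Let $\chi$ be a nontrivial additive character of $\F$. For $t\ne0$, the sign matrix $(\chi(t\,x\cdot x'))_{x,x'}$ has $2^{10m}$ orthogonal rows, and so has operator norm $2^{5m}$. For uniform $x,x'$ this gives
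\[
\big|\E_{x,x'}\,g_\cH(x)g'_\cH(x')\chi(t\,x\cdot x')\big|\le2^{-5m}(2e)^m .
\]
Now use $2^m\mathbf 1\{x\cdot x'=s\}=\sum_{t\in\F}\chi(t(x\cdot x'-s))$, and put $\kappa=2^mP(x\cdot x'=s)$. The term $t=0$ gives the density under $P$, so at every $\cH$,
\[
\Big|\kappa\frac{dP_s}{dP_\circ}-\frac{dP}{dP_\circ}\Big|\le2^{-4m}(2e)^m\le2^{-m}.
\]
Integration gives $|\kappa-1|\le2^{-m}$. The two laws are therefore within $2\cdot2^{-m}$ in $L^1$, which is (i).

Under $P_s$, the triple $(x,x',\cH)$ has density at most $2^{m+1}(2e)^m$ with respect to the product of the uniform law and $P_\circ$. A direction is within $\gamma$ of at most one codeword. So under this product law the expected near weight is at most $2^{-10m}w_0$. This proves (ii).
\end{proof}

\textbf{Few registers open.} Let $\bar\Reg$ be the expected regret of a policy under the prior, and let $J$ be the number of registers that open. Given $v$, Lemma \ref{lem:closed} applies to each register, with the policy and the other registers forming the procedure. A register that opens has received weight at least $w_0-2\ge w_0/2$. By \eqref{eq:cost} and (ii),
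\[
\bar\Reg\ge\frac{\rho\gamma^2}2\Big(\frac{w_0}2\,\E J-k2^{-m}w_0\Big),\qquad\text{so}\qquad \E J\le\frac{8\rho\bar\Reg}{\gamma^2m^2}+2k2^{-m}.
\]

\textbf{A good action reveals the certificate.} Suppose that $\Delta_a<\eta\rho/2$, and write $a$ as a convex combination of bumps and a point of $\A_0$. The weight of $a^*$ exceeds $1/2$, so $2a-a^*\in\A_\cC$. No other bump $a'$ has $2a-a'\in\A_\cC$, since that would give $\Delta_a\ge\Delta_{a'}/2\ge\eta\rho/2$. Thus $a$ determines $a^*$ and its certificate. For a uniformly random round $t$, Markov's inequality shows that $\Delta_{A_t}\ge\eta\rho/2$ with probability at most $2\bar\Reg/(\eta\rho T)$.

\textbf{The query algorithm.} Given query access to $v$, simulate the policy with independent uniform messages in every register. When register $j$ opens, read $v_j$. Then redraw its messages from their conditional law given its past requests and answers and $x_j\cdot x'_j=v_j$, and continue. At the end, recover a certificate from the action of a random round. Give up if more than $Q$ reads are needed.

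Given $v$ and the record $\cH$ of a register, its behavior after opening is the same as in the real experiment. Replace the real registers by simulated ones, one at a time. By (i), the law of the interaction changes by at most $k2^{-m}$ in total variation. Since $\cD$ is $Q$-hard,
\[
\frac13\le\frac{\E J}{Q}+\frac{2\bar\Reg}{\eta\rho T}+k2^{-m}
\le\frac{\bar\Reg}{\gamma^2}\Big(\frac{8\rho}{m^2Q}+\frac{32r}{\rho T}\Big)+3k2^{-m}
\le\frac{72\,\bar\Reg}{\gamma^2m}\sqrt{\frac r{QT}}+\frac1{12}.
\]
Rearranging proves the theorem. \qed

\section{Proof of Universality (Theorem \ref{thm:univ})}\label{app:cheat}
We adapt the cheat sheet construction of \cite{ABK}, using the definitions of Section \ref{sec:hard}. Fix a verifier $V$ for $f$. Its size matters only in Appendix \ref{app:main}.

There are $\ell n$ \emph{arrays} of $n\times n$ registers, one for each bit of $\ell$ strings $z^1,\dots,z^\ell\in\{0,1\}^n$. There are also $2^\ell$ registers called \emph{sheets}, with addresses $s\in\{0,1\}^\ell$. So $k=\ell n^3+2^\ell$. Let $m$ be the least number $2\cdot9^j\ge k^2$. Then $d=\Theta(n^9\log^3n)$ and $m=\Theta(d^{2/3})$.

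A certificate in $\cC_f$ is specified by:
\begin{itemize}
\item an address $s$, and strings $z^i,\omega^i$ with $V(z^i,s_i,\omega^i)=1$ for all $i\in[\ell]$;
\item for each array whose bit is $1$, a row, all of whose registers must hold $1$;
\item for each array whose bit is $0$, one register in every row, each of which must hold $0$.
\end{itemize}
It also requires sheet $s$ to hold an encoding of all these data. The encoding has $O(\ell n^2\log n)\le m$ bits. Thus $r=\ell n^2+1$. We set $\A_f=\A_{\cC_f}$.

The requirements for a $1$ and for a $0$ in the same array conflict. So two certificates satisfied by one input have the same strings $z^i$, hence the same address, hence the same encoded data. The family is therefore unambiguous.

\textbf{Upper bound.} On an input with a certificate, any bit of $z^i$ is found with $n^2$ reads, by checking for a row of ones. Compute each $f(z^i)$ with error at most $1/(3\ell)$, and read the sheet at the resulting address. This gives $Q(\cC_f)=O(r\,\RQ(f)\log\ell)$. Theorem \ref{thm:upper} now gives the upper bound.

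\textbf{Lower bound.} From a pair $\mu_0,\mu_1$ define $\cD$ as follows. Draw $s$ uniformly, and then $z^i\sim\mu_{s_i}$ independently. In each array, \emph{mark} one uniformly random register per row, and call the mark in one uniformly random row the \emph{key}. The key holds the bit of the array, the other marks hold $0$, and unmarked registers hold $1$. If the bit is $1$, the row of the key is all ones. If it is $0$, all marks are zero. Sheet $s$ encodes these data, with witnesses, and the other sheets hold $0$.

\begin{lemma}\label{lem:cheat}
If $\mu_0,\mu_1$ is $q$-hard, then $\cD$ is $Q$-hard for $Q=\lfloor(q+1)n^2/200\rfloor$.
\end{lemma}
\begin{proof}
We first note a fact about searching. Suppose that each of several boxes has $n$ places, one of which, chosen uniformly and independently, contains a prize. Then any adaptive search satisfies
\begin{equation}\label{eq:needle}
\E[\text{prizes found}]\le\tfrac4n\,\E[\text{places probed}].
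\end{equation}
Indeed, each of the first $n/2$ distinct probes in a box succeeds with conditional probability at most $2/n$. The number of boxes that get more than $n/2$ probes is at most $2/n$ times the number of probes.

We have $q<n$, because $\mu_0$ and $\mu_1$ have disjoint supports. Suppose that an algorithm with $Q$ reads succeeds on $\cD$ with probability above $2/3$. Run it with all sheets replaced by $0$. Let $\mathcal L$ contain the addresses of the sheets that it reads and the address in its output. Then $|\mathcal L|\le Q+1\le2^\ell/20$. This run agrees with the true one until sheet $s$ is read, so $\Pr(s\in\mathcal L)>2/3$.

Apply \eqref{eq:needle} to this run twice. First condition on the strings and the rows of the keys, and take rows as boxes and marks as prizes. At most $4Q/n$ marks are read in expectation. Next condition on the strings and the marks, and take arrays as boxes, marks as places and keys as prizes. At most $16Q/n^2\le0.08(q+1)$ keys are read in expectation.

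Stop the run, with $\mathcal L=\emptyset$, if it tries to read more than $q$ keys. By Markov's inequality we still have $\Pr(s\in\mathcal L)>0.58$. The stopped run can be simulated by reading at most $q$ bits of the strings $z^i$.

For each fixed $s$, replace the laws $\mu_{s_i}$ by $\mu_0$, one at a time. Each replacement changes the probability by at most $1/(6\ell)$, so in the end $\Pr(s\in\mathcal L)>0.58-1/6$. But $\mathcal L$ is then independent of $s$, which gives $\Pr(s\in\mathcal L)\le1/20$. This is a contradiction.
\end{proof}

Since $r,Q\le k$, every $T\ge d^2$ satisfies $T\ge4m^2rQ$. By Theorem \ref{thm:lower}, a $q$-hard pair gives a prior $\Pi(\cD,\rho)$ under which every policy has expected regret at least
\begin{equation}\label{eq:bayes}
\Omega\big(m\sqrt{(q+1)T/\ell}\big).
\end{equation}

It remains to find a hard pair. Suppose that no pair is $q$-hard. By the minimax theorem, some randomized $q$-query algorithm accepts every $1$-input with probability at least $1/(6\ell)$ more than every $0$-input. Repeating it gives $\RQ(f)\le C\ell^2q$. So a $q$-hard pair exists for the largest integer $q\ge0$ with $C\ell^2q<\RQ(f)$. This $q$ has $q+1\ge\RQ(f)/(C\ell^2)$, and \eqref{eq:bayes} gives the lower bound. \qed

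\section{Proof of Theorem \ref{thm:maze}}\label{app:maze}
\textbf{The game.} Let $h$ be the length of $\Psi$, which we may assume is large. Quantified Boolean formulas have public-coin interactive proofs with perfect completeness \cite{Sha}. Parallel repetition reduces the soundness error exponentially without adding rounds \cite[Appendix C]{Gol}. Let the last message of the prover include the values of all gates in the final verification.

We obtain, in polynomial time, a 3-CNF $\psi$ whose variables are split into consecutive blocks, each owned by the prover or by chance. After padding, $\psi$ has $N\ge h$ variables and $N$ clauses. The variables are set in order, and chance sets its $p$ blocks uniformly. If $\Psi$ is true, some strategy of the prover always satisfies $\psi$. If $\Psi$ is false, every strategy satisfies $\psi$ with probability at most $2^{-ph}$.

\textbf{The maze.} Let $q=N^K$ for a large constant $K$, and let $W=q^2N^3$. Take tables
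\[
G:[N]\times[W]\to\{0,1\},\qquad H:[N]\times[W]\times\{0,1\}\to[W].
\]
A \emph{state} is a pair $(i,\sigma)$ with $0\le i\le N$ and $\sigma\in[W]$. From $(i-1,\sigma)$ there are two moves $\beta\in\{0,1\}$. The move \emph{writes} the bit $\beta'=\beta$ if the prover owns variable $i$, and $\beta'=G(i,\sigma)$ otherwise. It leads to the state $(i,H(i,\sigma,\beta'))$.

The nodes of the maze are an exit and the tuples $(j,i,\sigma,\sigma^*,e)$. Here $j\in[N]$ is the current pass, $(i,\sigma)$ is a state, $\sigma^*\in[W]$ is a stored hash, and $e$ is a flag. The start is $(1,0,1,1,0)$.
\begin{itemize}
\item If $i<N$, a move updates the state, and sets $e=1$ if the bit written satisfies clause $j$.
\item If $i=N$, $e=1$, and either $j=1$ or $\sigma=\sigma^*$, both moves lead to $(j+1,0,1,\sigma,0)$, or to the exit when $j=N$.
\item At the other nodes with $i=N$, both moves are loops.
\end{itemize}
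There are $D=2N(N+1)W^2+1$ nodes. Give them distinct \emph{names} in $[B]$, where $B=2qND$, with the start named $1$.

The string $z$ has $B$ entries of $\Theta(\log B)$ bits. At the name of a node other than the exit, it lists for each move the name of the successor and the bit written, if any. At the name of the exit it holds a special symbol and a bit $b$. All other entries are blank. The domain of $f$ consists of all strings that arise in this way, and $f(z)=b$.

The tables and the naming form a witness of fewer than $n$ bits, which can be checked in polynomial time. Let $\mu_b$ be the law of $z$ for independent uniform tables and naming. For large $N$ we have $N^{5K}\le n\le N^{5K+10}$.

\textbf{If $\Psi$ is true.} Follow the winning strategy in the first pass, and repeat the same moves in every later pass. For any tables, all passes write the same satisfying assignment and end with the same hash. The walk reaches the exit, so $\RQ(f)=O(N^2\log B)\le N^3$.

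\textbf{If $\Psi$ is false.} Consider a deterministic algorithm with $q$ queries, and let each query reveal a whole entry. The algorithm learns nothing about $b$ unless it queries the exit. It suffices to bound the probability of that event by $1/(6\ell)$.

Call a query a \emph{guess} if its name is not $1$ and has not appeared in an earlier answer. Until a guess hits a node, the names of the nodes not yet displayed are uniformly distributed among at least $B-3q-1\ge B/2$ names. So some guess hits a node with probability at most $2qD/B=1/N$. At this cost we may answer all guesses with blanks. The algorithm then explores the maze by moves from the start. Fix the naming, which is independent of the tables.

Reveal the tables gradually. To \emph{expand} a state $(i-1,\sigma)$ is to reveal $G(i,\sigma)$, $H(i,\sigma,0)$ and $H(i,\sigma,1)$. When the algorithm queries a node whose state is neither final nor expanded, expand that state. If it begins a block of chance, continue expanding to the end of the block.

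At most $2qN$ values of $H$ are revealed, each uniform given the past. Two of them coincide with probability at most $(2qN)^2/(2W)=2/N$. Stop the experiment if this happens. Until then, two facts hold.

First, each state that has been reached has a unique revealed predecessor and incoming bit, apart from the initial state $(0,1)$. It therefore determines the string written on the way to it. A walk to the exit consists of $N$ passes that end in the same state. These passes thus write one assignment $\tau$, and $\tau$ satisfies every clause.

Second, every state met while expanding a block of chance is expanded for the first time. We may therefore draw a fresh uniform string when this expansion begins, and use its bits as the successive values of $G$.

For a partial assignment $\pi$, let $\mathrm{val}(\pi)$ be the best probability of satisfying $\psi$ from $\pi$ on. Along $\tau$ this value is positive, starts at most $2^{-ph}$, ends at $1$, and does not increase at the prover's variables. So some block of chance multiplies it by at least $2^h$.

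A uniform block preserves the value in expectation. By Markov's inequality, it multiplies a positive value by at least $2^h$ with probability at most $2^{-h}$. At most $q$ blocks are expanded. The exit is therefore queried with probability at most $3/N+q2^{-h}$. This is below $1/(6\ell)$ for large $h$, since $\ell=O(K\log N)$ and $q$ is polynomial in $h$.

Finally, choose $K$ so that $N^3\le n^\alpha$ and $q\ge n^{1/5-\alpha}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Part (a).} Take $f$ from Theorem \ref{thm:maze} with $\alpha=10^{-3}$, and let $\A=\A_f$. We first show that $\A$ is a presented body. The inclusions are \eqref{eq:sandwich}.

Given $\theta$, compute $\theta_c/\|\theta_c\|$ to accuracy $\gamma/2$ in each nonzero cell and apply $\Dec$. Give zero cells arbitrary messages. The dot products of the messages form an input $v$. For each of the $2^\ell=O(n^3)$ sheets, use $V$ to test whether it encodes a certificate that $v$ satisfies. If so, form the bump with the decoded messages. By Lemma \ref{lem:rigid}, any bump that beats $\A_0$ is found in this way. Return the better of this bump and the normalized cell of largest norm, to the required precision.

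If $\Psi$ is true, Theorem \ref{thm:univ} gives $\Reg_T^*(\A)\le U\sqrt T$ for an integer $U=\Theta(m\,n^{\alpha/2}\log^2d)$. If $\Psi$ is false, \eqref{eq:bayes} with $q=\lfloor n^{1/5-\alpha}\rfloor$ gives regret $\Omega(m\,n^{1/10-\alpha/2}\sqrt{T/\ell})$. The ratio of the two bounds is $\tilde\Omega(n^{0.099})=\tilde\Omega(d^{0.011})$, which exceeds $10\,d^{1/100}$ for large $d$.

\textbf{Part (b).} Take $T=d^2$ and a rational $\rho$ in the range of Theorem \ref{thm:lower}. The prior $\Pi(\cD,\rho)$ behind \eqref{eq:bayes} is defined and admissible whether or not $\Psi$ is true. It can be sampled in polynomial time with exponentially small error. The same holds for the polynomially many bits of each observation that the learner reads. The optimal reward is $(1+\eta)\rho$, so we can compute the regret of a simulated run.

The mean regret is at most $d^{1/100}U\sqrt T$ if $\Psi$ is true, and at least ten times that if $\Psi$ is false. The regret lies in $[0,2T]$. Averaging $O(T^2)$ runs therefore decides $\Psi$ with bounded error.

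\textbf{Part (c).} Take $\theta$ with $\max_{a\in\A}|\ip{a,\theta}|=1$. The gaps of any action under $\theta$ and $-\theta$ sum to at least $1$, so $\Reg^*_T(\A)\ge1/2$. It is thus enough to achieve additive error $O(\alpha)$, for any fixed small $\alpha>0$.

Let $\delta=(\alpha/(dT))^C$. We make the game finite in three ways.
\begin{itemize}
\item Run the program on a sufficiently fine grid of directions. The convex hull of the outputs is within $\delta/2$ of $\A$. By Carath\'eodory's theorem, the convex combinations of $d+1$ outputs with weights on a fine grid form a $\delta$-net of $\A$.
\item Admissible parameters have norm at most $\sqrt d$. The points of a fine grid that the program certifies as admissible form a $\delta$-net $\Theta'$ of them.
\item Clip observations to $[-1/\delta,1/\delta]$ and round them to multiples of $\delta$. Round all gaps and observation probabilities to polynomially many bits.
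\end{itemize}
All these objects have descriptions of polynomial length.

A policy for the original game can be run in the finite one. Play the nearest action in the net, and give the policy a uniform point from the rounding interval of each observation. This changes the law of each observation by $O(\delta\sqrt d)$ in total variation. Conversely, a policy for the finite game can be run in the original one, and its regret at any admissible $\theta$ is within $O(\delta T^2)$ of its regret at the nearest point of $\Theta'$. The values of the two games therefore differ by $O(\delta\sqrt d\,T^2)\le\alpha$.

Solve the finite game by multiplicative weights \cite{AHK}. Write $\Reg(\pi,\theta)$ for the expected regret, and let $\kappa$ be a power of two of order $\alpha/T^2$. Let $\pi_i$ be a deterministic Bayes-optimal policy for the weights
\[
w_i(\theta)=\prod_{i'<i}\big(1+\kappa\,\Reg(\pi_{i'},\theta)\big),\qquad\theta\in\Theta',
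\]
with ties broken in a fixed order. After $I=O(T^2\alpha^{-2}\log|\Theta'|)$ iterations, the worst-case regret of the uniform mixture of the $\pi_i$ is within $O(\alpha)$ of the value.

All numbers involved have polynomially many bits. The action of $\pi_i$ after a given history is found by depth-first backward induction, in polynomial space with calls to $w_i$. A value of $w_i$ is found by summing over histories, in polynomial space with calls to $\pi_{i'}$ for $i'<i$. The recursion has depth $O(I)$, which is polynomial. Hence the worst-case regret of the mixture can be computed in polynomial space. \qed

\end{document}
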